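# Recovering the Euclidean Geometry of Arbitrary Point Sets Under Heterogeneous and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods of data analysis see a dataset only through its pairwise distances, which become misleading when the noise level differs across observations. Li, Kluger, and Landa showed that the clean distances can be recovered on average if the noise is sub-Gaussian and most points have close neighbors. We show that neither condition is needed. A tuning-free semidefinite program recovers the distances of any dataset, up to a noise term and the error of expressing each clean point as an affine combination of the others. This bound implies theirs. For $n$ arbitrary points on an $m$-dimensional $C^s$ manifold, it improves their term $n^{-\min\{2/m,1\}}$ to the optimal $n^{-\min\{2s/m,1\}}$, with a logarithmic loss if $2s=m$. The bound extends to sub-exponential noise, and a companion estimator controls every individual distance. For pairwise independent noise with only finite variance, a second program attains the minimax rate for every prescribed decay of the spectrum of the clean data.

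**Keywords:** Euclidean distance, heterogeneous noise, heavy tails, semidefinite programming, minimax rate

## 1 Introduction

Nearest-neighbor graphs, kernel matrices, and many low-dimensional embeddings are computed from pairwise Euclidean distances. A systematic error in the distances therefore passes to all of them, and a method that removes it benefits them all at once.

### 1.1 The effect of heterogeneous noise

We observe $y_i=x_i+\eta_i\in\mathbb R^d$ for $i\in[n]$, $n\ge3$, where the clean points $x_i$ are deterministic and the noise vectors $\eta_i$ have mean zero. Let $X$ and $Y$ be the matrices with rows $x_i$ and $y_i$. All estimators below commute with rescaling, so we assume $\max_i\|x_i\|\le1$. Put $D_{ij}=\|x_i-x_j\|^2$, $\widetilde D_{ij}=\|y_i-y_j\|^2$, and $r_i=\|\eta_i\|^2$. For $i\ne j$,
$$\widetilde D_{ij}=D_{ij}+r_i+r_j+\epsilon_{ij},\qquad \epsilon_{ij}=2\langle x_i-x_j,\eta_i-\eta_j\rangle-2\langle\eta_i,\eta_j\rangle. \tag{1}$$
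In high dimension $\epsilon_{ij}$ is typically small, while the noise magnitudes $r_i$ can exceed every clean distance. The task is to estimate and subtract them. We measure accuracy by
$$\operatorname{err}(\hat r)=\frac1n\|\hat r-r\|_1,\qquad \operatorname{err}(\hat D)=\frac1{n(n-1)}\sum_{i\ne j}|\hat D_{ij}-D_{ij}|.$$

Li, Kluger, and Landa [1] estimate $r$ from two optimal assignments. They assume independent noise vectors of sub-Gaussian norm at most $E\lesssim d^{-1/4}(\log d)^{-1/2}$. They also assume that the clean points split into groups $P_j$ of size at least four with
$$\frac1n\sum_j|P_j|\operatorname{diam}(P_j)^2\le cn^{-\alpha}. \tag{2}$$
Their main result [1, Theorem 3.6] states that, for sufficiently large $t$, $n$, and $d$, with probability at least $1-n(n-1)d^{-t}$, both errors are at most
$$C\left(t\sqrt{\log d}\,\max\{E,E^2\sqrt d\}+n^{-\alpha}\right). \tag{3}$$
On an $m$-dimensional manifold they obtain $\alpha=\min\{2/m,1\}$. They leave open entrywise error bounds and noise beyond the sub-Gaussian class.

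### 1.2 Our contributions

We ask which properties of the data and the noise are actually needed for recovery.

On the geometric side, it suffices that each clean point be close to an affine combination of the others, with bounded weights. Theorem 3.5 holds for every dataset and replaces $n^{-\alpha}$ in (3) by the mean squared error $\Gamma(X)$ of the best such combinations. This quantity never exceeds the left side of (2), and it can be much smaller. On a compact $C^\infty$ manifold of any dimension it is $O(1/n)$, wherever the points lie (Theorem 3.3). The estimator of [1] can have error of order $n^{-2/m}$ even on flat, noiseless data (Section 4.1).

Theorem 3.5 also covers sub-exponential noise and gives an entrywise bound. It thus answers both questions of [1], using new estimators.

On the noise side, finite variance and pairwise independence suffice. Let $\tau_K$ be the variance of the clean data outside its first $K$ principal components, and let $\nu$ bound the average Frobenius norm of the noise covariances. Theorem 3.6 gives, for all $n$ and $d$,
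$$\mathbb E\operatorname{err}(\hat r)\lesssim \tau_K+\nu\sqrt K+K/n. \tag{4}$$
If the covariances are at most $I/d$, then $\nu\le d^{-1/2}$, and recovery is consistent on any subspace of dimension $o(\min\{n,d\})$. In comparison, $n^{-2/m}\to0$ requires $m=o(\log n)$.

Theorem 3.8 gives matching lower bounds when the noise may be as large as the data. In particular, the minimum of (4) over $K$ is the minimax rate for every prescribed decay of $\tau_K$.

### 1.3 Related work

The effect of homogeneous noise on kernel matrices was analyzed in [2]; see [3] for a recent variant in which some points are noiseless. Doubly stochastic normalization removes heterogeneous noise from the Gaussian kernel [4]. Its scaling factors estimate noise magnitudes and distances for random samples from a manifold under sub-Gaussian noise [5]. The potentials of quadratically regularized transport absorb noise magnitudes in a similar way [6]. We take from these works the idea of reading $r$ from dual variables, and from [1] the invariance of assignment costs. Recent work on denoising geodesic distances [7, 8] concerns a different model, in which each pair has its own noise.

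Our first program is a constrained form of the dual of minimum trace factor analysis. Saunderson et al. [9] proved that this method separates a diagonal matrix from an exactly low-rank, incoherent one, and our matrix $U^T\Theta U$ in Lemma 3.4 adapts their certificate. Noisy versions [10, 11] estimate a principal subspace under incoherence and signal-strength conditions. We estimate the diagonal and assume neither. Our entrywise estimator is related to leave-one-out estimates of communalities [12] and uses the semidefinite lifting of [13].

Affine reconstruction weights underlie locally linear embedding [14], although here they appear only in the analysis. Local polynomial reproduction is classical for well-spread points [15], and close pairs are combined with interpolation nodes for variance estimation in [16]. To handle arbitrary point sets, we use maximum-volume bases [17] at many scales. The proof of (4) uses a reweighting lemma of Cohen et al. [18].

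## 2 Geometry recovery via semidefinite relaxation of optimal assignment

Suppose that $x_i\approx\sum_{j\ne i}w_jx_j$ with $\sum_jw_j=1$. If the terms $\epsilon_{ij}$ are small, then $\|y_i-\sum_jw_jy_j\|^2\approx r_i+\sum_jw_j^2r_j$. This is a linear equation for $r$, even if no $x_j$ is close to $x_i$. We now explain how to use such equations without knowing the weights.

Let $\mathcal S=\{Z\in\mathbb R^{n\times n}:Z\succeq0,\ Z\mathbf 1=0\}$ and $\mathcal L(Z)=-\frac12\sum_{i\ne j}Z_{ij}\widetilde D_{ij}$. For $Z\in\mathcal S$, equation (1) gives
$$\mathcal L(Z)=\langle Z,YY^T\rangle=\langle Z,XX^T\rangle+\sum_iZ_{ii}r_i-\frac12\sum_{i\ne j}Z_{ij}\epsilon_{ij}. \tag{5}$$
The first term on the right is nonnegative, and the second depends only on the diagonal of $Z$. To control the third, we restrict $Z$ to one of the convex sets
$$\mathcal Z_0=\Big\{Z\in\mathcal S:\max_i\sum_j|Z_{ij}|\le11\Big\},\qquad \mathcal Z_K=\Big\{Z\in\mathcal S:\sum_{i\ne j}Z_{ij}^2\le750K\Big\}\quad(K\ge1).$$
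The set $\mathcal Z_0$ is meant for light tails and $\mathcal Z_K$ for heavy tails. The minimum of $\mathcal L$ subject to $\operatorname{diag}Z=b$ should be close to $\langle b,r\rangle$, so its slope in $b$ should be close to $r$.

> **Algorithm 1 (recovery on average).** Input: $\widetilde D$ and a set $\mathcal Z\in\{\mathcal Z_0,\mathcal Z_1,\dots\}$.
>
> 1. Define $V(b)=\min\{\mathcal L(Z):Z\in\mathcal Z,\ \operatorname{diag}Z=b\}$.
> 2. Solve this program at $b=\mathbf 1$. Let $\hat r$ be an optimal Lagrange multiplier of the diagonal constraint, that is, a subgradient of the convex function $V$ at $\mathbf 1$.
> 3. Return $\hat D_{ij}=\widetilde D_{ij}-\hat r_i-\hat r_j$ for $i\ne j$.

If $P$ is a permutation matrix with zero diagonal, then $Z=I-\frac12(P+P^T)$ lies in $\mathcal Z_0$ and $\mathcal L(Z)$ is half its assignment cost. Thus Algorithm 1 with $\mathcal Z_0$ relaxes the assignment problem of [1].

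For entrywise accuracy we solve one program per point.

> **Algorithm 2 (entrywise recovery).** Input: $\widetilde D$.
>
> 1. For $v\in\mathbb R^n$, define
> $$\mathcal T(v)_i=\min\Big\{\mathcal L(Z)-\sum_{j\ne i}Z_{jj}v_j:\ Z\in\mathcal S,\ Z_{ii}=1,\ \operatorname{Tr}Z\le\tfrac53,\ \sum_{j,k}|Z_{jk}|\le9\Big\}.$$
> 2. Iterate $\mathcal T$ to its fixed point $\check r$.
> 3. Return $\check D_{ij}=\widetilde D_{ij}-\check r_i-\check r_j$ for $i\ne j$.

Since $Z_{jj}\ge0$ and $\sum_{j\ne i}Z_{jj}\le\frac23$, the map $\mathcal T$ is a $\frac23$-contraction in $\ell_\infty$. Its fixed point is unique and the iteration converges geometrically. Both algorithms use only semidefinite programs of polynomial size.

## 3 Theoretical guarantees

We first describe the noise and the relevant geometric quantities, and bound the latter for several classes of data. We then relate them to the cost of the program and derive the recovery guarantees and lower bounds. Proofs are in the appendices. Constants $C,c>0$ are absolute unless stated otherwise.

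**Assumption 1.** *The vectors $\eta_i$ are pairwise independent, with mean zero and covariances $\Sigma_i\preceq\sigma_i^2I$ for some $\sigma_i>0$.*

For $q\ge2$, put
$$\kappa_q=\max_i\sup_{\|u\|=1}\|\langle\eta_i,u\rangle\|_{L^q}/\sigma_i.$$
We call the noise *sub-Gaussian* if $\kappa_q\le\sqrt q$ for all $q\ge2$, and *sub-exponential* if $\kappa_q\le q$ for all $q\ge2$. These conditions hold when $\sigma_i$ is a suitable absolute multiple of the $\psi_2$ or $\psi_1$ norm of $\eta_i$, respectively.

**Definition 3.1.** A vector $w\in\mathbb R^n$ is *admissible for $i$* if $w_i=0$, $\sum_jw_j=1$, $\|w\|_1\le2$, and $\|w\|_2^2\le\frac23$. A matrix $W$ is *admissible* if each row $i$ is admissible for $i$ and each column obeys the same two norm bounds. Minimizing over admissible weights, define
$$\Gamma(X)=\min_W\frac1n\|X-WX\|_F^2,\qquad \Gamma_\infty(X)=\max_i\min_w\Big\|x_i-\sum_jw_jx_j\Big\|^2.$$

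Uniform weights are admissible, so both quantities are at most $4$.

**Definition 3.2.** Let $s\ge1$. A map $\varphi:[0,1]^m\to\mathbb R^d$ is *$(s,L)$-smooth* if, on every axis-parallel subcube of side $h$, it is uniformly within Euclidean distance $Lh^s$ of an $\mathbb R^d$-valued polynomial of degree less than $s$. A dataset is *smooth with parameters $(m,s,L,M)$* if it lies in the union of the images of $M$ such maps. We write $\beta=2s/m$.

By Taylor's theorem, this covers any point set on a finite union of compact $C^s$ manifolds, with or without boundary. By Kirszbraun's theorem, the case $s=1$ covers the bi-Lipschitz examples of [1]. A dataset in an $m$-dimensional affine subspace is smooth for every $s$.

**Theorem 3.3.**

*(i) If the data are partitioned into groups $P_j$ of size at least three, then $\Gamma(X)\le\frac1n\sum_j|P_j|\operatorname{diam}(P_j)^2$. For any dataset, $\Gamma_\infty(X)$ is at most the largest squared distance from a point to its second nearest neighbor.*

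*(ii) Every smooth dataset satisfies $\Gamma(X)\le C\psi_n$, where*
$$\psi_n=n^{-\min\{\beta,1\}}\ \text{ if }\beta\ne1,\qquad \psi_n=(\log n)^C/n\ \text{ if }\beta=1.$$

*(iii) Write a smooth dataset as $x_i=\varphi_{c_i}(z_i)$. Suppose that, for each $c\in[M]$, every subcube of side $h\le1$ contains some $z_i$ with $c_i=c$. Then $\Gamma_\infty(X)\le Ch^{2s}$.*

*In (ii) and (iii), $C$ depends only on $(m,s,L,M)$.*

Part (ii) requires no density, separation, or general position of the points. The next lemma turns reconstruction weights into an error bound for Algorithm 1.

**Lemma 3.4.** *Let $W$ have zero diagonal, row sums one, and columns of squared Euclidean norm at most $\frac34$. Put $U=I-W$, and suppose that $U^T\Theta U\in\mathcal Z$ for every diagonal $\Theta$ with entries in $[0,\frac87]$. Suppose also that a matrix $F$, a vector $\rho$, and a number $B$ satisfy*
$$\big|\mathcal L(Z)-\langle Z,FF^T\rangle-\langle\operatorname{diag}Z,\rho\rangle\big|\le B\qquad\text{for all }Z\in\mathcal Z.$$
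*Then $V$ has a subgradient at $\mathbf 1$, and every such subgradient satisfies*
$$\|\hat r-\rho\|_1\le8\|UF\|_F^2+14B.$$

We can now state the main result.

**Theorem 3.5.** *Let $X$ be any dataset. Let $\hat r,\hat D$ be given by Algorithm 1 with $\mathcal Z_0$, and $\check r,\check D$ by Algorithm 2.*

*(a) Whenever numbers $a_i\ge0$ satisfy $|\epsilon_{ij}|\le a_i+a_j$ for all $i\ne j$,*
$$\operatorname{err}(\hat r)+\operatorname{err}(\hat D)\le C\Big(\Gamma(X)+\frac1n\sum_ia_i\Big), \tag{6}$$
$$\|\check r-r\|_\infty+\max_{i\ne j}|\check D_{ij}-D_{ij}|\le C\Big(\Gamma_\infty(X)+\max_ia_i\Big). \tag{7}$$

*(b) Let Assumption 1 hold, let $0<\delta<1$, and put $\ell=\log(2n^2/\delta)$. With probability at least $1-\delta$, the condition in (a) holds with*
$$a_i=\begin{cases}C\big(\sigma_i\sqrt\ell+\sigma_i^2\sqrt{\ell(d+\ell)}\big)&\text{for sub-Gaussian noise},\\ C\big(\sigma_i\ell+\sigma_i^2\ell^2\sqrt d\big)&\text{for sub-exponential noise}.\end{cases}$$

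*(c) Under Assumption 1, for every $q\ge2$,*
$$\mathbb E\big[\operatorname{err}(\hat r)+\operatorname{err}(\hat D)\big]\le C\Big(\Gamma(X)+\kappa_qn^{1/q}\cdot\frac1n\sum_i(\sigma_i+\sigma_i^2\sqrt d)\Big).$$

To recover (3), take $\sigma_i=CE$ and $\delta=n(n-1)d^{-t}$. For $t\ge1$ and $d\ge3$ we have $\ell\le2t\log d$, so $a_i\le Ct\sqrt{\log d}\max\{E,E^2\sqrt d\}$. Theorem 3.3(i) gives $\Gamma(X)\le cn^{-\alpha}$ under (2). Unlike (3), the bound (6) depends on the average noise level and not on the largest one.

For very heavy tails the factor $n^{1/q}$ is too costly, and we use $\mathcal Z_K$ instead. Let $\tau_K$ be the least mean squared distance from the clean points to an affine subspace of dimension at most $K$. Writing $X_S$ for the points indexed by $S\subset[n]$, put
$$\Lambda_K=\max\{|S|\,\Gamma(X_S):3\le|S|\le39K\}\le156K.$$

**Theorem 3.6.** *Let Assumption 1 hold and let $\nu\ge\frac1n\sum_i\|\Sigma_i\|_F$. For every dataset and every integer $K\ge1$, Algorithm 1 with $\mathcal Z_K$ satisfies*
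$$\mathbb E\operatorname{err}(\hat r)\le C\Big(\tau_K+\nu\sqrt K+\frac{\Lambda_K}n\Big).$$
*The same bound holds for $\mathbb E\operatorname{err}(\hat D)$ after adding $\frac8n\sum_i\|\Sigma_i\|_{\rm op}^{1/2}$, which is at most $8\sqrt\nu$.*

No logarithm, incoherence condition, or relation between $n$ and $d$ appears. For smooth data, the two theorems give the following rates.

**Corollary 3.7.** *Let $X$ be smooth and let Assumption 1 hold. Constants may depend on $(m,s,L,M)$.*

*(a) For sub-Gaussian noise with $\sigma_i\le E$, Algorithm 1 with $\mathcal Z_0$ has expected errors at most $C\big(\psi_n+(E+E^2\sqrt d)\sqrt{\log n}\big)$. For sub-exponential noise, $\sqrt{\log n}$ becomes $\log n$.*

*(b) If $0<\nu\le1$, Algorithm 1 with $K=\lceil\min\{n,\nu^{-2/(2\beta+1)}\}\rceil$ satisfies*
$$\mathbb E\operatorname{err}(\hat r)\le C\big(\nu^{2\beta/(2\beta+1)}+\psi_n\big).$$
*The same holds for $\hat D$ after adding $8\sqrt\nu$.*

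We finish with lower bounds. Given a class of datasets and a class of independent noise vectors, let $\mathcal R_r$ and $\mathcal R_D$ be the minimax values of $\mathbb E\operatorname{err}(\hat r)$ and $\mathbb E\operatorname{err}(\hat D)$ over all estimators based on $Y$.

**Theorem 3.8.** *In (a) and (b), the noise is sub-Gaussian with $\sigma_i=E$, where $E^2d\ge1$. In (c) and (d), it satisfies $\|\Sigma_i\|_F\le\nu$, where $d^{-1/2}\le\nu\le1$. In (b) and (d), $d\ge2m$ and $c$ depends on $(m,s)$.*

*(a) Let $n\ge C$ and $d\ge C\log n$. Over datasets with $\Gamma(X)\le\gamma$, both risks are at least $c\min\{1,\gamma+E^2\sqrt{d\log n}\}$.*

*(b) Over smooth datasets with parameters $(m,s,1,1)$, both risks are at least $cn^{-\min\{\beta,1\}}$. This remains true if the map must be bi-Lipschitz, with distortion at most a suitable constant depending on $m$.*

*(c) Let $1\ge T_1\ge T_2\ge\dots\ge0$ and $\Psi=\min_{K\ge1}(T_K+\nu\sqrt K+K/n)$. Over datasets with $\tau_K\le T_K$ for all $K\ge1$, we have $\mathcal R_r\ge c\Psi$ and $\mathcal R_D\ge c(\Psi+\sqrt\nu)$.*

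*(d) Over smooth datasets with parameters $(m,s,1,1)$, the conclusion of (c) holds with $\Psi=\nu^{2\beta/(2\beta+1)}+n^{-\min\{\beta,1\}}$.*

The conditions $E^2d\ge1$ and $\nu\ge d^{-1/2}$ say that the noise may be as large as the data. In this regime, Theorem 3.5(c) with $q=\log n$ matches (a) whenever the rate is below one, including the logarithm. Theorem 3.6 with the best $K$ matches (c). Corollary 3.7(b) matches (d) when $\beta\ne1$.

## 4 Examples

### 4.1 Optimal assignment does not benefit from smoothness

Let $m\ge3$ and $n=3g^m$. Take a grid of $g^m$ nodes, with spacing of order $1/g$, in the ball of radius $\frac12$ in $\mathbb R^m$. At each node place an equilateral triangle of side $h\asymp1/g$, so that distinct triangles are more than $h$ apart. Add no noise.

The estimator of [1] is $\frac12(\widetilde D_{ij}+\widetilde D_{ik}-\widetilde D_{jk})$, where $j$ and $k$ are matched to $i$ by two successive optimal assignments. The first assignment must cycle each triangle. The second may not reuse those ordered pairs, so it reverses the cycles. Every estimate therefore equals $h^2/2\asymp n^{-2/m}$, although $r=0$. By Theorems 3.3 and 3.5, Algorithm 1 has error $O(1/n)$.

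### 4.2 Close neighbors do not suffice under finite variance

Let the $y_i$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. They could be noise of covariance $I/d$ added to $X=0$, in which case $r_i=1$. They could also be noiseless data, in which case $r_i=0$. Every estimator of $r$ thus has risk at least $\frac12$ in one of the two cases.

Yet in both cases there is a partition for which the left side of (2) is $O(d/n)$: set four points aside, group the repeated values, and pool the leftovers with those four. So for $n\gg d$, a finite-variance theorem must use some other geometric quantity, such as $\tau_K$.

## 5 Discussion

Our programs are more expensive than the Hungarian algorithm, the constants in Theorem 3.3 grow quickly with $m$ and $s$, and we have not tested the methods numerically. Theorem 3.6 takes $K$ as an input. We do not know whether a logarithm is needed at $\beta=1$ in general, or whether one efficient estimator can satisfy both (6) and (7). Finally, the noise terms are proved optimal only over the classes in Theorem 3.8(a), (c), and (d). They may be improvable on smaller classes, such as bi-Lipschitz images of a cube.

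## Appendix A. Supporting Lemma for the Proof of Theorem 3.3

**Lemma A.1.** *Let $(p_i)_{i\in I}$ be a finite family of nonzero vectors in $\mathbb R^k$, and let $0<\delta\le1$. There are disjoint triples covering all but at most $C_k\delta^{-k}$ indices, and a matrix $A\in\mathbb R^{I\times I}$, such that:*

1. *$A$ has zero diagonal, and the rows of uncovered indices vanish.*
2. *Every row and column of $A$ has $\ell_1$ norm at most $\delta$.*
3. *If $\{i,j,j'\}$ is one of the triples, then $p_i=\frac12(p_j+p_{j'})+\sum_uA_{iu}p_u$.*

*Proof.* We describe one round, applied to $N\ge8k$ indices. Put $t=\lfloor N/(4k)\rfloor\ge N/(8k)$ and $g=\lfloor(N/8)^{1/k}\rfloor\ge N^{1/k}/16$.

Choose among the vectors a basis $B_1$ of their span that has maximal volume. By Cramer's rule, every vector has $B_1$-coordinates in $[-1,1]$. Remove $B_1$ and repeat, obtaining $B_2,\dots,B_t$. At least $3N/4$ indices remain.

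The $B_t$-coordinates of the remaining vectors lie in $[-1,1]^{|B_t|}$. Divide this cube into at most $g^k\le N/8$ cells of side $2/g$, and form triples within each cell. At most two indices per cell are left over, so the triples cover at least $N/2$ indices.

For $i$ in a triple $\{i,j,j'\}$, the vector $p_i-\frac12(p_j+p_{j'})$ has $B_t$-coordinates bounded by $2/g$. For each $u\le t$, the members of $B_t$ have $B_u$-coordinates in $[-1,1]$. Hence this vector has $B_u$-coordinates bounded by $2k/g$. Let row $i$ of $A$ be the average of these $t$ expansions.

This row has at most $kt$ nonzero entries, each bounded by $2k/(gt)$, and none is on the diagonal. The row norms are therefore at most $2k^2/g$, and the column norms are at most $2kN/(gt)$. Both are at most $256k^2N^{-1/k}$.

Repeat the round on all uncovered indices while their number exceeds a threshold $Q\ge8k$, and add the resulting matrices. The number $N$ at least halves in each round, so all row and column norms of the sum are at most $256k^2Q^{-1/k}/(1-2^{-1/k})$. This is at most $\delta$ for $Q=C_k\delta^{-k}$ with $C_k$ large. ∎

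## Appendix B. Proof of Theorem 3.3

**Part (i).** Put $W_{ij}=1/(|P|-1)$ for distinct $i,j$ in the same group $P$, and $W_{ij}=0$ otherwise. Rows and columns have $\ell_1$ norm $1$ and squared $\ell_2$ norm at most $\frac12$. The residual of each point is at most the diameter of its group. For $\Gamma_\infty$, give weight $\frac12$ to each of the two nearest neighbors.

**Part (ii).** Let $p(z)\in\mathbb R^k$ list the monomials in $z\in\mathbb R^m$ of degree less than $s$, including the constant $1$. Set three indices aside. For each other index, fix a representation $x_i=\varphi_{c_i}(z_i)$.

*Step 1: form triples from fine to coarse scales.* Put $J=\lceil m^{-1}\log_2n\rceil$. Let $l_0=J$ if $\beta<1$, and $l_0=0$ otherwise. Put $\delta_l=\frac1{20}(1+|l-l_0|)^{-2}$, so that $\sum_{l=0}^J\delta_l<0.1$.

For $l=J,J-1,\dots,0$, partition the domain of each map into dyadic cubes of side $2^{-l}$. In each cube, apply Lemma A.1 with $\delta_l$ to the vectors $p(z_i)$ whose indices are not yet covered. After level $l$, at most $N_l=MC_k2^{lm}\delta_l^{-k}$ indices are uncovered. Those left after level $0$, together with the three set aside, form one last group.

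*Step 2: check admissibility.* Let $W^0$ be the matrix of part (i) for the triples and the last group. Let $A$ be the sum of all matrices supplied by the lemma, and put $W=W^0+A$.

At a fixed level the cubes involve disjoint indices, so every row and column of $A$ has $\ell_1$ norm at most $0.1$. The constant monomial gives $A\mathbf 1=0$. Since $1.1\le2$ and $(2^{-1/2}+0.1)^2<\frac23$, the matrix $W$ is admissible.

*Step 3: sum the residuals.* If $i$ is covered at level $l$, then row $i$ of $W$ is supported in its cube and reproduces all polynomials of degree less than $s$. Its residual has norm at most $3L2^{-ls}$. Residuals in the last group have norm at most $2$. Therefore
$$n\Gamma(X)\le9L^2\Big(n2^{-2sJ}+\sum_{l<J}N_{l+1}2^{-2sl}\Big)+4(N_0+3)\le Cn^{1-\beta}+C\sum_{l=0}^J2^{l(m-2s)}(1+|l-l_0|)^{2k}.$$
The last sum is $O(n^{1-\beta})$ if $\beta<1$, $O(1)$ if $\beta>1$, and $O((\log n)^{2k+1})$ if $\beta=1$.

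**Part (iii).** Fix points $\zeta_1,\dots,\zeta_k\in[0,1]^m$ such that the $p(\zeta_u)$ form a basis. Let $\lambda\ge4$ be a large constant depending on $(m,s)$. If $\lambda h>1$, the claim follows from $\Gamma_\infty\le4$.

Otherwise, fix $i$ and a subcube of side $\lambda h$ containing $z_i$, and rescale it to $[0,1]^m$. Every subcube of side $4/\lambda$ now contains at least three parameters of the map $\varphi_{c_i}$. We can therefore choose distinct $j,j'\ne i$ with parameters within $O(1/\lambda)$ of $z_i$, and indices $i_u\ne i$ with parameters within $O(1/\lambda)$ of $\zeta_u$.

For large $\lambda$, the $p(z_{i_u})$ form a basis with uniformly bounded inverse. The vector $p(z_i)-\frac12(p(z_j)+p(z_{j'}))$ is $O(1/\lambda)$, so its coefficients in this basis have $\ell_1$ norm at most $0.1$. Adding these coefficients to $\frac12(e_j+e_{j'})$ gives admissible weights that reproduce polynomials. The residual is at most $3L(\lambda h)^s$. ∎

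## Appendix C. Proof of Lemma 3.4

Let $b\in[\frac67,\frac87]^n$. The map $\theta\mapsto(b_j-\sum_iW_{ij}^2\theta_i)_j$ sends $[0,\frac87]^n$ into itself, because $\frac34\cdot\frac87=\frac67$. It is a contraction in $\ell_\infty$, so it has a fixed point $\theta$. The matrix $Z=U^T\operatorname{diag}(\theta)U$ belongs to $\mathcal Z$ and satisfies
$$Z_{jj}=\theta_j+\sum_iW_{ij}^2\theta_i=b_j,\qquad \langle Z,FF^T\rangle\le\tfrac87\|UF\|_F^2.$$
Since $\langle Z',FF^T\rangle\ge0$ for every $Z'\in\mathcal Z$, we obtain
$$-B\le V(b)-\langle b,\rho\rangle\le\tfrac87\|UF\|_F^2+B.$$
Thus the convex function $V$ is finite near $\mathbf 1$ and has a subgradient $\hat r$ there. For $b=\mathbf 1+\frac17\operatorname{sign}(\hat r-\rho)$,
$$\tfrac17\|\hat r-\rho\|_1=\langle\hat r-\rho,b-\mathbf 1\rangle\le V(b)-V(\mathbf 1)-\langle\rho,b-\mathbf 1\rangle\le\tfrac87\|UF\|_F^2+2B.\qquad∎$$

## Appendix D. Proof of Theorem 3.5

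**The bound (6).** Let $W$ attain $\Gamma(X)$. The rows and columns of $U=I-W$ have $\ell_1$ norm at most $3$. For $\Theta$ as in Lemma 3.4, the matrix $U^T\Theta U$ lies in $\mathcal S$ and has row $\ell_1$ norms at most $\frac87\cdot9<11$. It therefore lies in $\mathcal Z_0$.

For $Z\in\mathcal Z_0$, symmetry gives $\frac12\sum_{i\ne j}|Z_{ij}\epsilon_{ij}|\le11\sum_ia_i$. By (5), Lemma 3.4 applies with $F=X$ and $\rho=r$, and yields
$$\|\hat r-r\|_1\le8n\Gamma(X)+154\sum_ia_i.$$
The distance bound follows from
$$\hat D_{ij}-D_{ij}=(r_i-\hat r_i)+(r_j-\hat r_j)+\epsilon_{ij}. \tag{8}$$

**The bound (7).** Put $a=\max_ia_i$. By (5), the objective defining $\mathcal T(r)_i$ is within $9a$ of $r_i+\langle Z,XX^T\rangle$ for every feasible $Z$. If $w$ is admissible for $i$, then $Z=(e_i-w)(e_i-w)^T$ is feasible. Hence
$$-9a\le\mathcal T(r)_i-r_i\le\Gamma_\infty(X)+9a.$$
By contraction, $\|\check r-r\|_\infty\le\frac23\|\check r-r\|_\infty+\|\mathcal T(r)-r\|_\infty$. Thus $\|\check r-r\|_\infty\le3\Gamma_\infty(X)+27a$, and (8) for $\check D$ finishes the proof.

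**Parts (b) and (c).** Put $\zeta_i=\eta_i/\sigma_i$ and
$$a_i^*=2\sigma_i\max_j|\langle x_i-x_j,\zeta_i\rangle|+\sigma_i^2\max_{j\ne i}|\langle\zeta_i,\zeta_j\rangle|.$$
Since $2\sigma_i\sigma_j\le\sigma_i^2+\sigma_j^2$, we have $|\epsilon_{ij}|\le a_i^*+a_j^*$. The definition of $\kappa_q$ and pairwise independence give
$$\|\langle x_i-x_j,\zeta_i\rangle\|_{L^q}\le2\kappa_q,\qquad \mathbb E\big[|\langle\zeta_i,\zeta_j\rangle|^q\mid\zeta_i\big]\le\kappa_q^q\|\zeta_i\|^q\quad(j\ne i). \tag{9}$$
Bound each maximum by an $\ell_q$ norm and apply Jensen's inequality, conditionally on $\zeta_i$ for the second one. As $\mathbb E\|\zeta_i\|\le\sqrt d$, we get $\mathbb Ea_i^*\le\kappa_qn^{1/q}(4\sigma_i+\sigma_i^2\sqrt d)$. With (6), this proves (c).

For (b), apply Markov's inequality with $q=\ell$ to the at most $2n^2$ inner products in (9). With probability at least $1-\delta$, for all $i$,
$$a_i^*\le e\kappa_\ell\Big(4\sigma_i+\sigma_i^2\big(\mathbb E\|\zeta_i\|^\ell\big)^{1/\ell}\Big).$$
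Minkowski's inequality in $L^{\ell/2}$ gives $(\mathbb E\|\zeta_i\|^\ell)^{1/\ell}\le\kappa_\ell\sqrt d$, which settles the sub-exponential case. In the sub-Gaussian case, take a $\frac12$-net of the unit sphere with at most $5^d$ points. With $p=\max\{\ell,d\}$, it gives
$$(\mathbb E\|\zeta_i\|^\ell)^{1/\ell}\le(\mathbb E\|\zeta_i\|^p)^{1/p}\le2\cdot5^{d/p}\kappa_p\le10\sqrt{d+\ell}.\qquad∎$$

## Appendix E. Proof of Theorem 3.6 and Corollary 3.7

We use the following published result.

**Lemma E.1** ([18, Lemma 1]). *For every $A\in\mathbb R^{n\times k}$ and $\theta>0$, there is a diagonal matrix $\Omega$ with entries in $[0,1]$, at most $k/\theta$ of them different from $1$, such that the orthogonal projector onto the column space of $\Omega A$ has all diagonal entries at most $\theta$.*

**Step 1: move part of the noise into the signal.** Let $\bar x$ be the mean of the clean points and let $\bar\Sigma=\frac1n\sum_i\Sigma_i$, so that $\|\bar\Sigma\|_F\le\nu$. Let $P$ be the orthogonal projector onto the span of the first $K$ principal directions of the data and the first $K$ eigenvectors of $\bar\Sigma$. If $K\ge d$, take $P=I$. The projector is deterministic and has rank at most $2K$. With $P^\perp=I-P$, put
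$$t_i=P^\perp(x_i-\bar x),\qquad \xi_i=P^\perp\eta_i,\qquad f_i=x_i-\bar x+P\eta_i,\qquad G=\sum_i\|P\eta_i\|^2.$$
Then
$$\sum_i\|t_i\|^2\le n\tau_K,\qquad \|P^\perp\bar\Sigma P^\perp\|_{\rm op}\le\frac\nu{\sqrt K},\qquad \mathbb EG=n\operatorname{Tr}(P\bar\Sigma)\le n\nu\sqrt{2K}. \tag{10}$$

We have $y_i-\bar x=f_i+\xi_i$ and $\langle f_i,\xi_j\rangle=\langle t_i,\xi_j\rangle$. Let $F$ have rows $f_i$. For $Z\in\mathcal S$ it follows that
$$\mathcal L(Z)=\langle Z,FF^T\rangle+\sum_iZ_{ii}\rho_i+\sum_{i\ne j}Z_{ij}N_{ij},$$
where
$$\rho_i=\|\xi_i\|^2+2\langle t_i,\xi_i\rangle,\qquad N_{ij}=\langle t_i,\xi_j\rangle+\langle t_j,\xi_i\rangle+\langle\xi_i,\xi_j\rangle.$$
On $\mathcal Z_K$, the last sum is bounded in absolute value by $B=(750K\sum_{i\ne j}N_{ij}^2)^{1/2}$.

The three terms of $N_{ij}$ are uncorrelated, by pairwise independence. Summing their variances and using (10),
$$\sum_{i\ne j}\mathbb EN_{ij}^2\le2n\sum_it_i^T\bar\Sigma t_i+n^2\|P^\perp\bar\Sigma P^\perp\|_F^2\le n^2\Big(\frac{2\tau_K\nu}{\sqrt K}+\nu^2\Big).$$
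Hence $\mathbb EB\le Cn(\tau_K+\nu\sqrt K)$.

Also, $|\rho_i-r_i|\le\|P\eta_i\|^2+2|\langle t_i,\eta_i\rangle|$ and $2\mathbb E|\langle t_i,\eta_i\rangle|\le\|t_i\|^2+\|\Sigma_i\|_F$. Thus $\mathbb E\|\rho-r\|_1\le Cn(\tau_K+\nu\sqrt K)$.

**Step 2: construct the weights.** Lemma 3.4 is deterministic, so the weights may depend on the noise. Let $A$ have rows $(1,Py_i)$, with $Py_i$ written in a basis of the range of $P$. It has at most $2K+1$ columns. Apply Lemma E.1 with $\theta=\frac1{13}$, and let $\Pi$ be the resulting projector. Choose a set $S$ with $3\le|S|\le39K$ that contains every index with $\Omega_{ii}\ne1$.

Define $U=I-W$ by rows. For $i\notin S$, row $i$ of $U$ is
$$\frac{e_i^T(I-\Pi)\Omega}{1-\Pi_{ii}}.$$
Its $i$th entry is $1$ and it annihilates $A$, hence both $\mathbf 1$ and $YP$. For $i\in S$, take the row of $W$ from a matrix attaining $\Gamma(X_S)$, extended by zeros. Then $W$ has zero diagonal and row sums one.

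Since $\sum_{i\ne j}\Pi_{ij}^2=\Pi_{jj}(1-\Pi_{jj})\le\frac{12}{169}$, every column of $W$ has squared norm at most $(\frac{13}{12})^2\frac{12}{169}+\frac23=\frac34$. The rows of $U$ in $S$ form a matrix whose row and column $\ell_1$ norms are at most $3$, so its operator norm is at most $3$. Therefore
$$\|U\|_{\rm op}^2\le(\tfrac{13}{12})^2+9\le11,\qquad \|W\|_F^2\le(\tfrac{13}{12})^2(2K+1)+\tfrac23|S|\le30K.$$
For $\Theta$ as in Lemma 3.4, we have $U^T\Theta U-\Theta=-\Theta W-W^T\Theta U$. Its squared Frobenius norm is at most $(\frac87)^2(1+\sqrt{11})^2\cdot30K\le750K$. Hence $U^T\Theta U\in\mathcal Z_K$.

**Step 3: bound the residual.** The matrix $FP^\perp$ has rows $t_i$, so $\|UFP^\perp\|_F^2\le11n\tau_K$. Next, $UFP=UYP$, and the rows of this matrix outside $S$ vanish. Splitting $Y$ into signal and noise on $S$ gives
$$\|UFP\|_F^2\le2|S|\Gamma(X_S)+18G\le2\Lambda_K+18G.$$
Lemma 3.4 now yields
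$$\|\hat r-r\|_1\le\|\rho-r\|_1+8(11n\tau_K+2\Lambda_K+18G)+14B.$$
Taking expectations proves the bound for $\hat r$. The bound for $\hat D$ follows from (8) and
$$\mathbb E|\epsilon_{ij}|\le4\|\Sigma_i\|_{\rm op}^{1/2}+4\|\Sigma_j\|_{\rm op}^{1/2}+\|\Sigma_i\|_F+\|\Sigma_j\|_F.\qquad∎$$

**Proof of Corollary 3.7.** For (a), combine Theorem 3.3(ii) with Theorem 3.5(c) at $q=\max\{2,\log n\}$.

For (b), divide the domain of each map into $g^m$ equal cubes. The coefficients of the approximating polynomials span a space of dimension at most $Mkg^m$, with $k$ as in Appendix B. Every point is within $Lg^{-s}$ of this space. Together with $\tau_K\le1$, this gives $\tau_K\le CK^{-\beta}$. Subsets of a smooth dataset are smooth and $j\psi_j$ is nondecreasing in $j$, so $\Lambda_K\le Cn\psi_n$. Substituting the stated $K$ into Theorem 3.6 proves the claim. ∎

## Appendix F. Proof of Theorem 3.8

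### F.1 Exchanging signal and noise

Let $X^0$ belong to the class of datasets. Let $\xi=(\xi_i)$ be an allowed noise such that $X^0+\xi$ belongs to the class almost surely. The observation $Y=X^0+\xi$ arises both from the dataset $X^0$ with noise $\xi$ and from the random dataset $X^0+\xi$ with no noise. The triangle inequality gives
$$\mathcal R_r\ge\frac1{2n}\sum_i\mathbb E\|\xi_i\|^2,\qquad \mathcal R_D\ge\frac{\sum_{i\ne j}\mathbb E|D_{ij}(X^0+\xi)-D_{ij}(X^0)|}{2n(n-1)}\ge\frac1n\sum_i\mathbb E\|\xi_i\|^2. \tag{11}$$
The last step is Jensen's inequality.

A *sign vector* has independent symmetric coordinates of equal absolute value. Sign vectors of norm at most $1$ in $\mathbb R^d$ belong to both noise classes, by Khintchine's inequality and the conditions on $E$ and $\nu$. So do sign vectors of norm at most $\frac12$ on $d-m\ge d/2$ coordinates.

**Part (b).** Fix a $C^\infty$ function $\phi$ supported in $(-\frac12,\frac12)^m$ with $\phi(0)=1$. Given $N$, let $g=\lceil N^{1/m}\rceil$, and let $z_1,\dots,z_N$ be centers of distinct grid cubes of side $1/g$. For vectors with $\|v_u\|\le c_0N^{-\beta/2}$, define
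$$\chi(z)=\sum_{u=1}^Nv_u\,\phi(g(z-z_u)). \tag{12}$$
Then $\chi(z_u)=v_u$ and $\chi(0)=0$. For a small $c_0=c_0(m,s)\le\frac12$, this map is $1$-Lipschitz and $(s,\frac12)$-smooth. To see the latter, use the zero polynomial on cubes of side at least $1/g$, and the Taylor polynomial of degree $\lceil s\rceil-1$ on smaller cubes.

Take the $v_u$ in the last $d-m$ coordinates. The map $z\mapsto(z/(2\sqrt m),\chi(z))$ is then $(s,1)$-smooth and bi-Lipschitz. For $i\le N$, let $x_i^0=(z_i/(2\sqrt m),0)$ and let $\xi_i$ be a sign vector of norm $c_0N^{-\beta/2}$ in the last $d-m$ coordinates. For $i>N$, let $x_i^0=\xi_i=0$. By (11), both risks are at least $cN^{1-\beta}/n$. Taking $N=n$ and $N=1$ proves (b), and also the term $n^{-\min\{\beta,1\}}$ in (d).

**The term $\sqrt\nu$ in (c) and (d).** Place $\lfloor n/2\rfloor$ points at $e_1/2$ and the rest at $-e_1/2$. Let $\xi_i=\pm\frac14\sqrt\nu\,e_1$ with independent fair signs. All resulting datasets lie on the segment $[-\frac34,\frac34]e_1$, so they belong to both classes. For at least half of the pairs, the squared distance changes by at least $\sqrt\nu$ with probability at least $\frac14$. Thus (11) gives $\mathcal R_D\ge c\sqrt\nu$.

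**The rest of (d).** Put $K=\lfloor\nu^{-2/(2\beta+1)}\rfloor\le d$ and $h=c_0(2K)^{-\beta/2}$. Let $X^0=0$ and let the $\xi_i$ be uniform on $\{\pm he_1,\dots,\pm he_K\}$. These vectors and the origin lie in the image of a map (12) with $N=2K$. Also $\|\Sigma_i\|_F=h^2/\sqrt K\le\nu$. By (11), both risks are at least $h^2/2\ge c\nu^{2\beta/(2\beta+1)}$.

**The rest of (c).** Put $T_0=1$. Let $K\le n$ be the least positive integer with $T_K\le\nu\sqrt K+K/n$, and put $t=T_{K-1}$. By this choice,
$$\Psi\le3\min\{t,\ \nu\sqrt K+K/n\}.$$
Any dataset in the unit ball that spans at most $K$ dimensions and has mean squared norm at most $t$ belongs to the class. We apply (11) twice with $X^0=0$.

First, let the $\xi_i$ be uniform on $\{\pm he_u:u\le\min\{K,d\}\}$ with $h^2=\min\{t,\nu\sqrt K\}$. Then $\|\Sigma_i\|_F\le\nu$, and both risks are at least $\frac12\min\{t,\nu\sqrt K\}$.

Second, let $\xi_1,\dots,\xi_K$ be sign vectors of squared norm $\min\{1,nt/K\}$, and let the other $\xi_i$ vanish. Both risks are then at least $\frac12\min\{t,K/n\}$. The larger of the two bounds is at least $\Psi/12$.

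### F.2 Proof of part (a)

Take $X^0=0$ and sign vectors of squared norm $\frac14\min\{\gamma,1\}$. The resulting datasets have squared diameter at most $\gamma$, so (11) gives the bound $c\min\{\gamma,1\}$. It remains to prove the bound $c\min\{1,E^2\sqrt{d\log n}\}$ using datasets with $\Gamma(X)=0$.

**Step 1: the prior.** Put
$$\sigma^2=E^2/2,\qquad h^2=\min\{\tfrac12,\ \tfrac1{30}\sigma^2\sqrt{d\log n}\},\qquad v=h^2/d\le\sigma^2,\qquad k=\lfloor n/8\rfloor.$$
Draw independent centers $\mu_1,\dots,\mu_k\sim\mathcal N(0,vI)$. A point *attached* to center $u$ has $x_i=\mu_u$ and noise $\mathcal N(0,\sigma^2I)$. Attach four fixed indices to each center. Place a fixed set $O$ of $\lceil n/4\rceil$ further indices at the origin, without noise.

At least $n/5$ indices remain, which we call free. Each receives an independent label, equal to $0$ with probability $\frac12$ and otherwise uniform on $[k]$. Label $u\ge1$ attaches the point to center $u$. Label $0$ gives $x_i=0$ and noise $\mathcal N(0,(\sigma^2+v)I)$.

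Every clean point occurs at least four times, so $\Gamma(X)=0$. Let $\mathcal G$ be the event that $h^2/2\le\|\mu_u\|^2\le2h^2$ for all $u$. Since $d\ge C\log n$, chi-squared concentration gives $\Pr(\mathcal G)\ge0.99$. On $\mathcal G$ the data lie in the unit ball.

**Step 2: label $0$ cannot be recognized.** Fix a free index $i$ and condition on all other labels. Let $n_u$ be the number of other points attached to center $u$, and call $u$ small if $n_u\le400$. All but a fraction $\frac1{40}$ of the centers are small.

Let $Q_u$ be the law of $Y$ when $i$ has label $u$, with the centers integrated out. The marginal laws of $y_i$ and of the remaining data do not depend on $u$. Under $Q_0$, the vector $y_i$ and the $k$ clusters are independent. The ratio $R_u=dQ_u/dQ_0$ depends only on $y_i$ and the mean of cluster $u$. Hence, under $Q_0$ and given $y_i$, the variables $R_1,\dots,R_k$ are independent with mean one.

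For a bivariate normal law with correlation $\varrho$, the density ratio with respect to the product of its marginals has second moment $1/(1-\varrho^2)$ under that product. Here each of the $d$ coordinates has $\varrho^2=v^2/((v+\sigma^2)(v+\sigma^2/n_u))$. For small $u$, this gives
$$\mathbb E_{Q_0}R_u^2\le\Big(1+\frac{n_uv^2}{\sigma^4}\Big)^d\le\exp\Big(\frac{400h^4}{\sigma^4d}\Big)\le\sqrt n.$$
The average of $Q_u$ over small $u$ therefore has chi-squared divergence $O(n^{-1/2})$ from $Q_0$. For large $n$, the total variation distance between $Q_0$ and $\bar Q=\frac1k\sum_{u=1}^kQ_u$ is at most $0.05$.

**Step 3: from testing to estimation.** Let $\vartheta$ be either $\|x_i\|^2$ or $\|y_i\|^2-r_i=\|x_i\|^2+2\langle x_i,\eta_i\rangle$. Under label $0$ we have $\vartheta=0$. Under a nonzero label, the event $\mathcal G\cap\{\vartheta\ge h^2/2\}$ has probability at least $0.49$, by symmetry of $\eta_i$. For any estimator $\hat\vartheta$, put $\mathcal A=\{\hat\vartheta\ge h^2/4\}$. Then
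$$\Pr\big(\mathcal G\cap\{|\hat\vartheta-\vartheta|\ge h^2/4\}\big)\ge\tfrac12\big(Q_0(\mathcal A)-0.01+\bar Q(\mathcal A^c)-0.51\big)\ge\tfrac15.$$
Apply this to $\hat\vartheta=\|y_i\|^2-\hat r_i$, and to $\hat\vartheta=\hat D_{ij}$ for $j\in O$, where $D_{ij}=\|x_i\|^2$. Summing over the free indices, and over $j\in O$ for the distances, shows that both errors have expectation at least $ch^2$ on $\mathcal G$. Both minimax risks are therefore at least $ch^2$. ∎
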